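# Dynamic Pricing with Nondegenerate Financial Milestones: Approximate Stochastic Dominance of a Feedback Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller facing sales and revenue milestones cares about the chance of a shortfall as well as about the mean. We ask whether the milestone tracking of Besbes and Maglaras (2012) is still the right way to price. We assume Poisson demand with a smooth, strongly concave revenue rate, a fixed nondegenerate schedule whose deterministic solution uses elastic prices, and sufficiently large penalties. At scale $n$, their feedback rule, run on a new review grid, comes within $O(\log n)$ of the best attainable value of *every* payoff quantile between the levels $e^{-cn}$ and $1-e^{-cn}$. The competing policy may know the demand curve and be tailored to the quantile. The rule uses only the price range, slope bounds and, if there are revenue milestones, a price floor in the elastic region below the planned prices. For targets near the deterministic value, we identify the optimal exponential rate of the shortfall probability. Tracking attains this rate, whereas re-solving with the true demand curve does not. An example shows that, with revenue milestones, some prior information such as the floor is indispensable.

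*Key words:* revenue management; dynamic pricing; milestones; feedback; stochastic dominance; large deviations

## 1. Introduction

Lenders attach milestones to a project because they worry about bad outcomes. The lender on a residential development wants sales to cover the loan. The developer watches a higher threshold, and the pricing manager may have a bonus target that is higher still. Besbes and Maglaras (2012) showed that a seller who maximizes the *mean* payoff does well with a simple rule: compare the recent pace of sales and revenue with the pace required by the most stringent future milestone, and move the price accordingly. Each of the three parties, however, has its own objective and its own dynamic program. How much does each give up if the seller simply tracks the milestones?

Under the conditions below, each gives up very little. One tracking policy is nearly optimal for all thresholds in a range proportional to the size of the project. It succeeds because it does not rely on a demand model. The likeliest route to a shortfall is a sustained run of bad luck, which looks like a weaker market. A tracking policy prices correctly for that weaker market, while a policy that trusts the true demand curve keeps waiting for a recovery.

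### 1.1. Main Results and Contributions

Let $n$ be the scale of the project and $nJ^d$ its deterministic value. We assume that the revenue rate is smooth and strongly concave, that the deterministic solution uses elastic prices and has no ties among the milestones, and that penalties exceed shadow prices. Our policy is tuned from slope bounds. If there are revenue milestones, it also needs a price floor between the monopoly price and the lowest planned price.

First, we prove approximate first-order stochastic dominance (Theorem 1). If $Y$ is the payoff of the tracking policy and $Y'$ that of any other policy, then for some constants $K,\delta>0$ and all large $n$,
$$
\mathbb P(Y\le x-K\log n)\le \mathbb P(Y'\le x)\qquad\text{whenever } |x-nJ^d|\le\delta n .
$$
The same policy is therefore within $O(\log n)$ of optimal for value-at-risk, conditional value-at-risk and the mean (Corollary 1). Under our additional assumptions, the last statement improves the $O(\sqrt n\log^2 n)$ guarantee of Besbes and Maglaras.

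Second, for targets in this window, we determine the least possible shortfall probability up to a polynomial factor (Theorem 2). Its exponent solves an explicit finite-dimensional problem.

Third, we examine the role of demand information. Re-solving with the true demand curve is exponentially more likely than tracking to miss a target $ny$, for each fixed $y$ slightly below $J^d$. Without milestones, the same holds for the exact maximizer of expected revenue (Theorem 3). On the other hand, with a revenue milestone there are two demand curves for which no single policy has the dominance property (Theorem 4).

We make no claim for degenerate schedules or for targets outside the window. We do not evaluate the constants, and we do not know whether the shift $\log n$ can be reduced.

### 1.2. Literature Review

The model and the feedback signal are those of Besbes and Maglaras (2012), who build on Gallego and van Ryzin (1994). We change only the review dates and add a projection.

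Most guarantees in this area concern the mean. With known demand and no milestones, Atar and Reiman (2012) obtain optimality on the diffusion scale, Jasin (2014) a logarithmic loss against the deterministic bound, and Wang and Wang (2022) a constant loss against the optimal policy. Updates that become more frequent near a deadline appear in Jasin (2014). With unknown demand, Besbes and Zeevi (2009) and Wang et al. (2014) give worst-case bounds over classes in which stock need not be scarce; see Ao et al. (2026) for recent work on demand information under resource constraints. That noisy root finding has a logarithmic cumulative cost goes back to Lai and Robbins (1979).

The closest work on risk is Levin et al. (2008), who control the probability that revenue falls below a given level and derive optimality conditions. Feng and Xiao (1999), Lim and Shanthikumar (2007) and Schlosser (2015) treat other risk-sensitive objectives. These papers fix one criterion and optimize it for a given demand model. We are not aware of an earlier pricing policy that is nearly optimal for a whole range of quantiles at once, even without milestones.

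Two ideas are borrowed from statistics. Our covering argument follows the method of types (Csiszár 1998), and the conclusion resembles the universal optimality of the test of Hoeffding (1965). Theorem 4 uses the change of measure of Lai and Robbins (1985), in the way that Salomon and Audibert (2011) and Fan and Glynn (2021) expose heavy regret tails in bandit problems.

## 2. Model

A seller has $nC$ units, an integer, to sell over $[0,nT]$. At price $p\in[0,\bar p]$, sales occur with Poisson intensity $\lambda(p)$. We write $\Lambda=\lambda(0)$, $r(x)=x\lambda^{-1}(x)$ for the revenue rate, and $p^*$ for the maximizer of $p\lambda(p)$. Cumulative sales and revenue are $S(t)$ and $R(t)$.

An *admissible* policy is a price process that is predictable with respect to past sales and independent randomization, and that posts $\bar p$ once the stock is gone. It may depend on $n$ and on $\lambda$.

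**Assumption 1.** *The function $\lambda$ is twice continuously differentiable on $[0,\bar p]$, with $\lambda'<0$ and $\lambda(\bar p)=0$. Moreover, $r''<0$ on $[0,\Lambda]$.*

### 2.1. Milestones and Payoff

There is a fixed finite set of milestones. Milestone $m$ asks that a quantity $X_m\in\{S,R\}$ reach $n\xi_m$ by the date $n\tau_m\in(0,nT]$, and has penalty rate $\beta_m\ge0$. The set always contains the *run-out* milestone $S(nT)\ge nC$, whose penalty rate may be zero. The payoff is
$$
Y=R(nT)-Z,\qquad Z=\sum_m\beta_m\big(n\xi_m-X_m(n\tau_m)\big)^+ .
$$

### 2.2. The Deterministic Plan

In the deterministic problem, $n=1$, sales and revenue accrue at their mean rates, and revenue is maximized subject to the milestones and the capacity. Let $J^d$ be its value. Besbes and Maglaras (2012, Theorem 1 and Corollary 1) show that, for feasible instances with elastic demand, the optimal price is piecewise constant and nondecreasing. We assume this form and rule out ties and early sellouts.

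**Assumption 2.** *There are dates $0=T_0<\dots<T_k=T$ and prices $p^*<p_1<\dots<p_k<\bar p$ such that charging $p_i$ on $(T_{i-1},T_i]$ solves the deterministic problem. At each $T_i$, $i\ge1$, exactly one milestone $m_i$ is met with equality, and $m_k$ is the run-out milestone. Every other milestone is strictly exceeded.*

We call $(nT_{i-1},nT_i]$ *phase $i$*, and put $L_i=T_i-T_{i-1}$, $\lambda_i=\lambda(p_i)$ and $\mathbf p=(p_1,\dots,p_k)$.

For a price vector $q$ near $\mathbf p$, let $r_i'=r'(\lambda(q_i))$, so that $0<r_1'<\dots<r_k'$. Set $\omega_k=1$ and define, for $i<k$,
$$
\begin{aligned}
\omega_i&=\omega_{i+1}, & \mu_i&=\omega_i(r'_{i+1}-r'_i) &&\text{if $m_i$ is a sales milestone},\\
\omega_i&=\omega_{i+1}r'_{i+1}/r'_i, & \mu_i&=\omega_i-\omega_{i+1} &&\text{if $m_i$ is a revenue milestone}.
\end{aligned}
$$
The number $\mu_i>0$ is the shadow price of $m_i$. Given any numbers $\Delta_i^S,\Delta_i^R$, let $e_i$ be $\sum_{l\le i}\Delta_l^S$ or $\sum_{l\le i}\Delta_l^R$ according to the type of $m_i$. Summation by parts gives
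$$
\sum_i\Delta_i^R=\sum_i\omega_i\big(\Delta_i^R-r_i'\Delta_i^S\big)-\sum_{i<k}\mu_ie_i+r_k'e_k. \tag{1}
$$

**Assumption 3.** *At $q=\mathbf p$, we have $\beta_{m_i}>\mu_i$ for all $i<k$.*

It suffices that these penalty rates exceed $\bar p\max\{1,1/r'(\lambda_1)\}$, a condition of the same form as in Besbes and Maglaras (2012, Proposition 2).

Throughout, $K$ and $c$ are positive constants that may change from line to line. They depend on the instance and the tuning of our policy, but not on $n$, the target or the competing policy. For vectors, $|\cdot|$ is the maximum norm.

## 3. Analysis of a Family of Deterministic Problems

### 3.1. Plans for Lucky and Unlucky Seasons

Consider a season in which the seller charges $q_i$ in phase $i$ and happens to meet $m_1,\dots,m_k$ exactly. The realized sales rates $\nu_i=\nu_i(q)$ are then determined recursively by
$$
\sum_{l\le i}L_l\nu_l=\xi_{m_i}\qquad\text{or}\qquad\sum_{l\le i}L_lq_l\nu_l=\xi_{m_i},
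$$
according to the type of $m_i$. This season would be typical if the market in phase $i$ were $\kappa_i=\nu_i/\lambda(q_i)$ times its true size. Its revenue and relative entropy per unit of scale are
$$
J(q)=\sum_iL_iq_i\nu_i,\qquad H(q)=\sum_iL_i\,h\big(\nu_i,\lambda(q_i)\big),
$$
where $h(a,b)=a\log(a/b)-a+b$. In particular, $J(\mathbf p)=J^d$ and $H(\mathbf p)=0$.

For a small closed cube $\mathcal Q$ centered at $\mathbf p$, define
$$
I(y)=\min\{H(q):q\in\mathcal Q,\ J(q)=y\}. \tag{2}
$$
With $\omega_i$ and $r_i'$ evaluated at $\mathbf p$, also define
$$
\psi_i=\omega_i(p_i-r_i')>0,\qquad v=\sum_iL_i\lambda_i\psi_i^2 .
$$

**Proposition 1 (Cost of a Deviation).** *Let Assumptions 1 and 2 hold, and let $\mathcal Q$ be small enough. Then $H$ is convex on $\mathcal Q$, and the following hold for $y$ near $J^d$.*

*(i) $I(y)=(y-J^d)^2/(2v)+O(|y-J^d|^3)$. Every minimizer in (2) is within $K|y-J^d|$ of $\mathbf p$, and has $q_1\ne p_1$ if $y\ne J^d$.*

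*(ii) If $q\in\mathcal Q$ and $y$ lies between $J^d$ and $J(q)$, then $I(y)\le H(q)$.*

*(iii) For each $\gamma>0$ there is $\eta>0$ such that $I(y)\le H(q)+\gamma|J(q)-y|$ whenever $|q-\mathbf p|\le\eta$ and $|y-J^d|\le\eta$.*

By (i), shrinking $\mathcal Q$ does not change $I$ near $J^d$.

With only the run-out milestone, $I(y)=T\,h(C/T,\lambda(y/C))$. For $y<J^d$, this is the decay rate of the probability that fewer than $nC$ customers in the whole season would pay $y/C$.

### 3.2. Numerical Illustration

The running example of Besbes and Maglaras has $\lambda(p)=2-0.2p$, $C=200$, $T=1{,}000$ and penalty rates of 10. It requires revenue of 1,000 by day 300, and sales of 100, 160 and 180 units by days 300, 500 and 700. The deterministic plan is as follows.

| Phase ends | Binding milestone | $p_i$ | $\mu_i$ | $L_i\lambda_i\psi_i^2$ |
|---|---|---|---|---|
| 300 | revenue | 7.89 | 0.44 | 1,181.5 |
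| 500 | sales | 9.17 | 0.66 | 22.9 |
| 700 | sales | 9.50 | 0.33 | 5.0 |
| 1,000 | run-out | 9.67 | – | 2.2 |

Assumptions 1–3 hold, with $J^d\approx1{,}688$ and $v\approx1{,}212$. The presale phase brings in 59% of the revenue but accounts for more than 97% of the risk parameter $v$.

## 4. Tracking with Limited Demand Information

### 4.1. The Tracking Policy

The policy has a price floor $\underline p$, a gain $\alpha$ and a grid parameter $\rho$. If all milestones concern sales, we take $\underline p=0$. Otherwise we require
$$
p^*<\underline p<p_1. \tag{3}
$$
In the example above, any floor in $(5,7.88)$ will do.

Choose $0<\underline s\le\bar s$ such that $\underline s\le-g'\le\bar s$ on $[\underline p,\bar p]$ for $g(p)=\lambda(p)$ and, if there are revenue milestones, for $g(p)=p\lambda(p)$. Such bounds exist by Assumption 1 and (3). We require
$$
0<\alpha\le\frac1{2\bar s},\qquad 0<\rho\le\frac{\alpha\underline s^2}{4\bar s}. \tag{4}
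$$

**Tracking Policy $\pi(\underline p,\alpha,\rho)$.**

1. **Review dates.** Let $t'<t''$ be consecutive milestone dates, counting $0$ as one, and let $\theta=(t''-t')/2$. Review at $t'$, at $t''$, and at
$$
t'+\theta(1+\rho)^{-l}\quad\text{and}\quad t''-\theta(1+\rho)^{-l},\qquad l=0,\dots,\lceil\log\theta/\log(1+\rho)\rceil .
$$
List all review dates as $0=t_0<t_1<\cdots$, and put $\ell_j=t_{j+1}-t_j$.

2. **Pricing.** Charge $P_j$ on $(t_j,t_{j+1}]$ while stock remains. The first price $P_0\in[\underline p,\bar p]$ is arbitrary.

3. **Feedback.** At $t_{j+1}<nT$, compute for each future milestone
$$
\hat\Delta_m=\frac{X_m(t_{j+1})-X_m(t_j)}{\ell_j}-\frac{n\xi_m-X_m(t_{j+1})}{n\tau_m-t_{j+1}} .
$$
Let $P_{j+1}$ be the projection of $P_j+\alpha\min_m\hat\Delta_m$ onto $[\underline p,\bar p]$.

There are $O(\log n)$ reviews. Between two milestone dates, the first and last periods have length at most 1. The length of every other period is $\rho$ times its distance from the nearer date. Reviews are thus frequent both after and before each milestone.

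### 4.2. Performance Analysis

Let $Y$ be the payoff of the tracking policy.

**Theorem 1 (Dominance).** *Let Assumptions 1–3 hold, and let the policy be tuned as in §4.1. There are $\delta,K,n_0>0$ such that, for all $n\ge n_0$, every admissible policy with payoff $Y'$, and every $x$ with $|x-nJ^d|\le\delta n$,*
$$
\mathbb P(Y\le x-K\log n)\le\mathbb P(Y'\le x). \tag{5}
$$

**Theorem 2 (Optimal Exponent).** *In the setting of Theorem 1, the constants can be chosen so that, for $y\in[J^d-\delta,J^d]$,*
$$
\mathbb P(Y\le ny)\le n^Ke^{-nI(y)},\qquad \mathbb P(Y'\le ny)\ge n^{-K}e^{-nI(y)},
$$
*and, for $y\in[J^d,J^d+\delta]$,*
$$
\mathbb P(Y\ge ny)\ge n^{-K}e^{-nI(y)},\qquad \mathbb P(Y'\ge ny)\le n^{K}e^{-nI(y)}.
$$

Write $\mathrm q_u(Y)=\inf\{x:\mathbb P(Y\le x)\ge u\}$ for the $u$-quantile. The conditional value-at-risk at level $u$ is $u^{-1}\int_0^u\mathrm q_s(Y)\,ds$.

**Corollary 1 (Risk Criteria).** *In the setting of Theorem 1, for large $n$,*
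$$
\mathrm q_u(Y)\ge\mathrm q_u(Y')-K\log n\qquad\text{for all }u\in[e^{-cn},1-e^{-cn}].
$$
*The same inequality holds for the conditional value-at-risk at every level $u\in[e^{-cn/2},1]$, and in particular for the mean.*

The intuition is as follows. In a season with luck $\kappa(q)$, no policy earns much more than $nJ(q)$, because $q$ is the optimal plan for the market that this luck imitates. The tracking policy cannot tell luck from market size, so it finds $q$ and earns almost $nJ(q)$. Both statements have exponentially small exceptions. Near $\mathbf p$, the probabilities of these exceptions decay faster than the likelihood of $q$ varies, so the comparison holds in the tails too.

## 5. The Role of Demand Information

### 5.1. Policies That Trust the Model

Call a sequence of admissible policies *anchored* if, for every $\epsilon>0$, there is $\eta>0$ such that, for large $n$, the price is within $\epsilon$ of $p_1$ whenever $t\le\eta n$ and $S(t)\le\eta n$. Such a policy does not treat early sales as news about the market.

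**Theorem 3 (Cost of Trusting the Model).** *Let Assumptions 1–3 hold. There is $\delta>0$ such that, for every anchored sequence and every $y\in[J^d-\delta,J^d)$,*
$$
\liminf_{n\to\infty}\frac1n\log\mathbb P(Y'\le ny)>-I(y).
$$
*The open-loop deterministic plan is anchored. So is the re-solving rule, which uses the true $\lambda$ to induce the rate required by the most stringent milestone (Besbes and Maglaras 2012, Equation (13)). If the only milestone is the run-out milestone with zero penalty, the policy that maximizes expected revenue is anchored as well.*

### 5.2. The Need for a Price Floor

A required sales rate is met by one price. A required revenue rate is met by two, one elastic and one inelastic. A seller who settles at the lower price meets the milestone but wastes stock. The next result shows that this mistake cannot be made exponentially unlikely without prior information.

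**Theorem 4 (Revenue Milestones Require Information).** *Let $T=3$ and $C=0.8$, with no run-out penalty. Impose one revenue milestone of $0.24$ at date $1$, with penalty rate $\beta\ge10$. For $\lambda(p)=1-p$, Assumptions 1–3 hold and $J^d=0.56$. There is a second curve $\tilde\lambda$ on $[0,1]$, satisfying Assumptions 1–3 with deterministic value $0.42$, that has the following property. Every sequence of policies with expected payoff at least $0.42n-o(n)$ under $\tilde\lambda$ satisfies, under $\lambda$,*
$$
\mathbb P(Y'\le0.5n)\ge e^{-o(n)}.
$$
*Consequently, no sequence of policies has property (5) under both curves.*

With a floor of $0.55$, the tracking policy makes this probability exponentially small under $\lambda$, by Theorem 2.

## Appendix A. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Put $f_i(q)=\lambda(q_i)-\nu_i(q)$. This function depends only on $q_1,\dots,q_i$ and vanishes at $\mathbf p$. If $q_l=p_l$ for all $l<i$, then
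$$
f_i=\lambda(q_i)-\lambda_i\qquad\text{or}\qquad f_i=\big(q_i\lambda(q_i)-p_i\lambda_i\big)/q_i, \tag{A1}
$$
according to the type of $m_i$. In both cases $\partial f_i/\partial q_i<0$ at $\mathbf p$, since $p_i>p^*$. The Jacobian of $f$ is thus triangular and invertible, so $f$ is a $C^2$ coordinate system near $\mathbf p$. Taylor's theorem gives
$$
H(q)=\big(1+O(|f|)\big)\sum_i\frac{L_if_i^2}{2\lambda_i}. \tag{A2}
$$
The $C^2$ function $H$ therefore has zero gradient and positive definite Hessian at $\mathbf p$, and is convex on a small cube. Part (ii) follows because the segment from $\mathbf p$ to $q$ meets $\{J=y\}$.

The rate $\nu_k$ does not depend on $q_k$, so $J$ is affine in $q_k$ with slope $L_k\nu_k\ge c$. Any $q$ near $\mathbf p$ can thus be moved to $\{J=y\}$ by changing $q_k$ by at most $K|J(q)-y|$. This proves (iii), because $\nabla H$ is continuous and vanishes at $\mathbf p$. Starting from $q=\mathbf p$ gives $I(y)\le K(y-J^d)^2$. By (A2), minimizers lie within $K|y-J^d|$ of $\mathbf p$.

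Next apply (1), with the multipliers at $\mathbf p$, to $\Delta_i^S=L_i(\nu_i-\lambda_i)$ and $\Delta_i^R=L_i(q_i\nu_i-p_i\lambda_i)$. Every $e_i$ is zero. Substituting $\nu_i=\lambda(q_i)-f_i$ yields
$$
J(q)-J^d=-\sum_iL_i\psi_if_i+O(|f|^2).
$$
The Cauchy–Schwarz inequality and (A2) give the lower bound in the expansion of $I$. For the upper bound, take $f_i=t\lambda_i\psi_i$, with $t=(J^d-y)/v+O((y-J^d)^2)$ chosen so that $J=y$.

Finally, suppose that a minimizer has $q_1=p_1$, so that $f_1=0$. If $k=1$, this forces $y=J^d$. If $k>1$, the lower bound holds with $v$ replaced by $v-L_1\lambda_1\psi_1^2$. This contradicts the upper bound when $y\ne J^d$ is close to $J^d$. □

**Proof of Corollary 1.** By Theorem 2 and Proposition 1, we can choose $c$ so that $\mathbb P(Y\le n(J^d-\delta))$ and $\mathbb P(Y'\ge n(J^d+\delta))$ are both less than $e^{-cn}$.

Let $u\in[e^{-cn},1-e^{-cn}]$ and $x<\mathrm q_u(Y')$. Then $x<n(J^d+\delta)$. We have $\mathbb P(Y\le x-K\log n)<u$, by (5) if $x\ge n(J^d-\delta)$ and by the tail bound otherwise. This proves the quantile inequality. All payoffs lie in $[-Kn,Kn]$, so integration gives the remaining claim with an additional error of at most $Kne^{-cn/2}$. □

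## Appendix B. Proof of Theorems 1 and 2

### Overview

We run the tracking policy and its competitor on the same randomness. Lemma 1 bounds the tracking error, path by path, by the accumulated noise. Lemma 2 compares both payoffs with $nJ(q)$. Lemma 3 covers all but an exponentially unlikely set of paths by polynomially many events, one for each $q$ in a grid, and estimates their probabilities. Summing over the grid completes the proof.

### Preliminaries

Let $N_1,\dots,N_k$ be independent unit-rate Poisson processes. For each policy, generate the sales in phase $i$ by the standard time change
$$
S(t)-S(nT_{i-1})=N_i(A_i(t)),\qquad A_i(t)=\int_{nT_{i-1}}^t\lambda(p(s))\,ds .
$$

For $q\in\mathcal Q$, let the *reference path* $(\bar S,\bar R)$ start at zero and have slopes $(\nu_i,q_i\nu_i)$ in phase $i$. Take $\mathcal Q$ so small that, throughout $\mathcal Q$,
$$
\kappa_i\in[\tfrac12,2],\qquad \max\{\underline p,p^*\}<q_1<\dots<q_k<\bar p,\qquad 0<\mu_i<\beta_{m_i}\ \ (i<k),
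$$
and the following holds for some $\sigma_0>0$.

**(M)** The reference path exceeds every milestone other than $m_1,\dots,m_k$ by at least $\sigma_0n$. If its phase-$i$ slopes are continued beyond $nT_i$, it exceeds every milestone $m\ne m_i$ with $\tau_m>T_{i-1}$ by at least $\sigma_0n$.

Property (M) holds at $\mathbf p$ by Assumption 2, because both slopes strictly decrease from phase to phase. It holds nearby by continuity. All constants below are uniform over $q\in\mathcal Q$, and $n$ is large.

For any price process, define
$$
G_i=\int_{\text{phase }i}(p(t)-q_i)^2dt,\qquad e_i=X_{m_i}(nT_i)-n\xi_{m_i},
$$
and put $G=\sum_iG_i$ and $E=\sum_i|e_i|$.

We analyze the tracking policy in an *uncapped* system, where it continues to sell beyond $nC$ units. The capped and uncapped systems agree until the stock is gone. Capping reduces cumulative revenue by at most $\bar p\,e_k^+$ and leaves sales penalties unchanged. Hence the actual payoff satisfies
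$$
Y\ge R(nT)-Z-KE, \tag{B1}
$$
where the right side refers to the uncapped system.

### Relation to the Reference Paths

For a review period $j$ in phase $i$, define the noise $w_j$ and the total noise $W$ by
$$
w_j=\frac{S(t_{j+1})-S(t_j)}{\ell_j}-\kappa_i\lambda(P_j),\qquad W=\sum_j\big(1+\ell_j\chi(w_j)\big),
$$
where $\chi(w)=\min\{w^2,|w|\}$.

**Lemma 1.** *On every path of the uncapped tracking policy, $G+E+Z\le KW$.*

**Proof.** Since $|w|\le\chi(w)+\sqrt{\chi(w)}$, any set of periods of total length $\ell$ satisfies
$$
\sum\ell_j|w_j|\le W+\sqrt{\ell W}. \tag{B2}
$$
Let $G(t)$ be the part of $G$ accumulated by time $t$, and let $\operatorname{dev}(t)=|S(t)-\bar S(t)|+|R(t)-\bar R(t)|$. By (B2) and the Cauchy–Schwarz inequality, at review dates
$$
\operatorname{dev}(t)\le K\big(\sqrt{nG(t)}+\sqrt{nW}+W\big). \tag{B3}
$$

Let $\epsilon_1>0$ be a small constant, to be fixed last. If $W>\epsilon_1n$, the lemma follows from $G\le Kn$, (B3) and $E+Z\le K\max_j\operatorname{dev}(t_j)$. Assume therefore that $W\le\epsilon_1n$.

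We use induction over the finitely many intervals $[t',t'']$ between consecutive milestone dates. Suppose that such an interval belongs to phase $i$ and that $G(t')\le KW$. We show that $G(t'')\le KW$, and that $|e_i|\le KW$ if $t''=nT_i$.

*Step 1: the long periods.* Let $j_0$ be the first period of the interval with $\ell_{j_0}>W$. By the construction of the grid, $\ell_{j_0}\le(1+\rho)W$ and $t_{j_0}-t'=\ell_{j_0}/\rho$. Hence $G(t_{j_0})\le KW$.

For a constant $B>1/\rho$ chosen below, call period $j$ *long* if $j\ge j_0$ and $t''-t_{j+1}\ge BW$. For small $\epsilon_1$, the long periods form a nonempty consecutive run that ends within $2BW$ of $t''$. Each has $\ell_j>W$, and hence $|w_j|<1$. Thus $\sum\ell_jw_j^2\le W$ over the long periods.

*Step 2: the binding milestone drives the signal.* Let $g_m(p)$ be $\kappa_i\lambda(p)$ or $\kappa_ip\lambda(p)$ according to the type of $m$. Write $g=g_{m_i}$ and $X=X_{m_i}$, let $\bar X$ be the corresponding reference path, and put
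$$
u_j=nT_i-t_j,\qquad b_j=\big(X(t_j)-\bar X(t_j)\big)/u_j .
$$
The rate required by $m_i$ at $t_j$ is $g(q_i)-b_j$. The noise-free signal at $t_j$ is
$$
\phi_j(p)=\min_{m:\,n\tau_m>t_j}\Big\{g_m(p)-\frac{n\xi_m-X_m(t_j)}{n\tau_m-t_j}\Big\}.
$$
Its difference quotients on $[\underline p,\bar p]$ lie in $[-\kappa_i\bar s,-\kappa_i\underline s]$.

Call $t_j$ *regular* if $|b_j|\le\sigma$ and $\operatorname{dev}(t_j)\le\sigma n$, where $\sigma\le\sigma_0/2$ is a small constant. At a regular date there is a price $\hat q_j\in(\underline p,\bar p)$ with
$$
g(\hat q_j)=g(q_i)-b_j,\qquad|\hat q_j-q_i|\le K|b_j|.
$$
By (M), the rate required by any other future milestone $m$ is at most $g_m(q_i)-\sigma_0/(2T)$. For small $\sigma$, its term in the minimum is positive at $\hat q_j$. Therefore $\phi_j(\hat q_j)=0$.

*Step 3: two recursions.* Let $j$ be long and $t_j$ regular. Put
$$
x_j=|P_j-\hat q_j|,\qquad\zeta_j=\frac{X(t_{j+1})-X(t_j)}{\ell_j}-g(\hat q_j).
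$$
Then $|\zeta_j|\le\kappa_i\bar sx_j+K|w_j|$. The definitions give
$$
b_{j+1}=b_j+\frac{\ell_j}{u_{j+1}}\zeta_j,\qquad \frac{\ell_j}{u_{j+1}}\le\rho\le1 .
$$
Squaring and using $2b\zeta\le b^2/2+2\zeta^2$, we obtain
$$
u_{j+1}b_{j+1}^2\le u_jb_j^2-\tfrac12\ell_jb_j^2+3\ell_j\zeta_j^2. \tag{B4}
$$

Suppose also that $j+1$ is long and $t_{j+1}$ is regular. The observed signal differs from $\phi_{j+1}(P_j)$ by at most $K|w_j|$. Since $\alpha\kappa_i\bar s\le1$ and projection does not increase the distance to $\hat q_{j+1}$,
$$
x_{j+1}\le(1-\alpha\underline s/2)\,|P_j-\hat q_{j+1}|+K|w_j| .
$$
Moreover,
$$
|\hat q_{j+1}-\hat q_j|\le\frac{\rho|\zeta_j|}{\kappa_i\underline s}\le\frac{\rho\bar s}{\underline s}x_j+K|w_j|,
$$
and $\ell_{j+1}\le(1+\rho)\ell_j$. By (4),
$$
\sqrt{1+\rho}\,(1-\alpha\underline s/2)(1+\rho\bar s/\underline s)\le e^{-\alpha\underline s/8}.
$$
Combining these bounds gives
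$$
\sqrt{\ell_{j+1}}\,x_{j+1}\le e^{-\alpha\underline s/8}\sqrt{\ell_j}\,x_j+K\sqrt{\ell_j}\,|w_j|. \tag{B5}
$$

*Step 4: regularity persists.* Since $u_{j_0}\ge cn$, (B3) gives $u_{j_0}b_{j_0}^2\le KW$, and $t_{j_0}$ is regular for small $\epsilon_1$.

Suppose that periods $j_0,\dots,j$ are long and start at regular dates. Taking Euclidean norms in (B5), and using $\ell_{j_0}x_{j_0}^2\le KW$, gives $\sum_{l=j_0}^j\ell_lx_l^2\le KW$. Summing (B4) then gives
$$
u_{j+1}b_{j+1}^2+\sum_{l=j_0}^j\ell_lb_l^2\le KW .
$$
As $|P_l-q_i|\le x_l+K|b_l|$, it follows that $G(t_{j+1})\le KW$.

These constants do not depend on $j$, on $B$ or on $\epsilon_1$. Thus $|b_{j+1}|\le\sqrt{K/B}$, and (B3) gives $\operatorname{dev}(t_{j+1})\le K\sqrt{\epsilon_1}\,n$. Choosing $B$ large and then $\epsilon_1$ small makes $t_{j+1}$ regular. The bounds therefore hold through the last long period.

*Step 5: the end of the interval.* The remaining time is at most $2BW$, so $G(t'')\le KW$. If $t''=nT_i$, then $|X-\bar X|\le2BW\sigma$ at the end of the last long period. By (B2), the remaining periods add at most $KW$, so $|e_i|\le KW$.

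This completes the induction. The constant $B$ is chosen separately for each interval, and $\epsilon_1$ is chosen after all of them. Finally, (B3) and (M) show that for small $\epsilon_1$ no milestone other than $m_1,\dots,m_k$ is missed. Hence $Z\le KE$. □

### Comparison of the Payoffs

Put
$$
a_i=nL_i\lambda(q_i),\qquad M_i(a)=N_i(a)-\kappa_ia,\qquad\Gamma_q=\sum_i|M_i(a_i)| .
$$
Let $\mathbb Q_q$ be the law under which the $N_i$ are independent Poisson processes with rate $\kappa_i$ on $[0,a_i]$ and rate $1$ afterward. The competitor's randomization keeps its law. Then
$$
\frac{d\mathbb P}{d\mathbb Q_q}=\exp\Big(-nH(q)-\sum_iM_i(a_i)\log\kappa_i\Big). \tag{B6}
$$
Under $\mathbb Q_q$, the sales of each policy have intensity $\kappa_i\lambda(p(t))$ while $A_i(t)\le a_i$, and $\lambda(p(t))$ for the rest of phase $i$, relative to that policy's own history. Let $G'$ be the value of $G$ for the competitor.

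**Lemma 2.** *After shrinking $\mathcal Q$, there are $\gamma_0,K_1>0$ with the following property. For each $q\in\mathcal Q$ there is a random variable $\Theta_q\ge1$ such that $\mathbb E_{\mathbb Q_q}e^{\gamma_0\Theta_q}\le n^K$,*
$$
|M_i(a)-M_i(a_i)|\le|a-a_i|+\Theta_q\qquad\text{for all } i \text{ and } a\ge0, \tag{B7}
$$
*and*
$$
Y\ge nJ(q)-K_1(\Gamma_q+\Theta_q),\qquad Y'\le nJ(q)-cG'+K_1(\Gamma_q+\Theta_q). \tag{B8}
$$

**Proof.** *Step 1: identities.* Consider either the competitor or the uncapped tracking policy. With integrals taken over phase $i$, put
$$
d_i=A_i(nT_i)-a_i,\qquad\bar M_i=M_i(a_i+d_i),\qquad F_i=\int(p(t)-q_i)\big(dS(t)-\kappa_i\lambda(p(t))\,dt\big),
$$
$$
V_i=\int\Big[r(\lambda(q_i))+r_i'\big(\lambda(p(t))-\lambda(q_i)\big)-r(\lambda(p(t)))\Big]dt .
$$
Assumption 1 gives $cG_i\le V_i\le KG_i$. Sales and revenue in phase $i$ exceed their reference values by
$$
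\Delta_i^S=\kappa_id_i+\bar M_i,\qquad\Delta_i^R=\kappa_ir_i'd_i-\kappa_iV_i+q_i\bar M_i+F_i. \tag{B9}
$$
Substituting in (1), with the multipliers at $q$, yields
$$
R(nT)-nJ(q)=\sum_i\omega_i\big[-\kappa_iV_i+(q_i-r_i')\bar M_i+F_i\big]-\sum_{i<k}\mu_ie_i+r_k'e_k. \tag{B10}
$$

Let $D=\sum_i|d_i|$ and $U=\sum_i(|\bar M_i|+|F_i|)$. By (B9), $e_i$ involves only phases $1,\dots,i$, and the coefficient of $d_i$ in it is $\kappa_i$ or $\kappa_ir_i'$. Both are bounded away from zero. Solving this triangular system gives
$$
D\le K(E+G+U). \tag{B11}
$$

*Step 2: the noise.* Let $\varepsilon\in(0,1/2)$ be a small constant, and shrink $\mathcal Q$ so that $|\kappa_i-1|\le\varepsilon$. Define $F_i^\circ$, $w_j^\circ$ and $W^\circ$ like $F_i$, $w_j$ and $W$, but with the $\mathbb Q_q$-intensity in place of $\kappa_i\lambda(p(t))$. For $w_j^\circ$, the intensity is averaged over the period. Then
$$
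|F_i-F_i^\circ|\le\varepsilon\bar p|d_i|,\qquad\sum_j\ell_j|w_j-w_j^\circ|\le\varepsilon D. \tag{B12}
$$

Let $\Theta_q$ be the sum of the following variables:

- $\sup_{a\ge0}\{|M_i(a)-M_i(a_i)|-2\varepsilon|a-a_i|\}$, for each $i$;
- $(|F_i^\circ|-\varepsilon G_i)^+$, for each $i$ and each of the two policies;
- $W^\circ$, for the tracking policy.

Then $\Theta_q\ge1$ and (B7) holds. We bound the three kinds of variables under $\mathbb Q_q$.

On either side of $a_i$, the increments of $M_i$ are those of a compensated Poisson process of rate at most 2, plus a drift of size at most $\varepsilon$. The maximal inequality for its exponential martingale, with parameter $\pm\varepsilon/2$, shows that the supremum exceeds $x$ with probability at most $4e^{-\varepsilon x/2}$.

The sales intensity is at most $2\Lambda$. Thus $\mathbb E_{\mathbb Q_q}\exp(sF_i^\circ-2\Lambda s^2G_i)\le1$ for $|s|\le1/\bar p$. Taking $s=\pm\varepsilon/(2\Lambda)$ gives an exponential tail for the second kind of variable.

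Given the history at $t_j$, Bernstein's inequality bounds the probability of $\{\ell_j|w_j^\circ|\ge x\}$ by $2\exp(-x^2/(4\Lambda\ell_j+x))$. The event $\{\ell_j\chi(w_j^\circ)\ge x\}$ requires $\ell_j|w_j^\circ|\ge\max\{x,\sqrt{x\ell_j}\}$, so it has conditional probability at most $2e^{-x/(4\Lambda+1)}$. Conditioning successively on the $O(\log n)$ periods gives $\mathbb E_{\mathbb Q_q}e^{cW^\circ}\le n^K$.

Hölder's inequality now yields the moment bound for $\Theta_q$, with $\gamma_0$ depending on $\varepsilon$.

*Step 3: absorption.* Write $\Psi=\Gamma_q+\Theta_q$. The definition of $\Theta_q$ and (B12) give $U\le K\varepsilon(D+G)+\Psi$. The constants here, in (B11) and in Lemma 1 do not depend on $\varepsilon$. For small $\varepsilon$, therefore,
$$
U\le K\varepsilon(E+G)+2\Psi,\qquad D\le K(E+G+\Psi). \tag{B13}
$$

For the competitor, $e_k\le0$. For $i<k$,
$$
-\mu_ie_i-\beta_{m_i}(-e_i)^+\le-\min\{\mu_i,\beta_{m_i}-\mu_i\}\,|e_i| .
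$$
Hence (B10) gives $Y'-nJ(q)\le-c(G'+E)+KU$. For small $\varepsilon$, (B13) yields the second inequality in (B8).

For the tracking policy, use $\chi(a+b)\le4\chi(a)+4|b|$, followed by (B12), (B13) and Lemma 1:
$$
W\le4W^\circ+4\varepsilon D\le4\Psi+K\varepsilon(W+\Psi).
$$
For small $\varepsilon$, this gives $W\le K\Psi$, and so $G+E+Z+U\le K\Psi$. The first inequality in (B8) follows from (B1) and (B10). □

**Lemma 3.** *After shrinking $\mathcal Q$ again, there are $\gamma,K_2>0$, events $\mathcal A_q$ and random variables $\Xi_q\ge0$, for $q\in\mathcal Q$, such that the following hold for large $n$.*

*(i) On $\mathcal A_q$, we have $Y\ge nJ(q)-\Xi_q$ and $Y'\le nJ(q)-cG'+\Xi_q$.*

*(ii) For $x\ge0$, $\ \mathbb P(\mathcal A_q,\ \Xi_q\ge x)\le n^Ke^{-nH(q)-\gamma x}$.*

*(iii) $\mathbb P(\mathcal A_q,\ \Xi_q\le K_2\log n)\ge n^{-K}e^{-nH(q)}$. This remains true if an event of exponentially small $\mathbb Q_q$-probability is removed.*

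*(iv) For each small $\eta>0$, there are $c_\eta>0$ and a deterministic grid of $(n+1)^k$ points within $\eta$ of $\mathbf p$ such that the union of the $\mathcal A_q$ over the grid has probability at least $1-e^{-c_\eta n}$.*

**Proof.** We take $\mathcal A_q=\{\Gamma_q\le K_0\Theta_q\}$, and first choose $K_0\ge k$ so that (iv) holds.

By (A1) and continuity, we can choose radii $\eta=\eta_k\ge\dots\ge\eta_1>0$, in that order, and a margin $\sigma>0$, with the following property. Whenever $|q_l-p_l|\le\eta_l$ for all $l<i$, we have $f_i>\sigma$ at $q_i=p_i-\eta_i$ and $f_i<-\sigma$ at $q_i=p_i+\eta_i$. Form the grid by dividing each interval $[p_i-\eta_i,p_i+\eta_i]$ into $n$ equal steps.

Outside an event of probability at most $e^{-c_\eta n}$, we have $|N_i(a)-a|\le\sigma nL_i$ for all $i$ and all $a\le n\Lambda T$. On such a path, choose $q_1,q_2,\dots$ successively. The quantity
$$
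M_i(a_i)=N_i(a_i)-nL_i\nu_i=\big(N_i(a_i)-a_i\big)+nL_if_i(q)
$$
depends only on $q_1,\dots,q_i$, and it changes sign as $q_i$ crosses its interval. Choose $q_i$ to be one of two adjacent grid points between which the sign changes.

Between these two points, $a_i$ and $nL_i\nu_i$ change by at most $K$. The value $|M_i(a_i)|$ is at most the change in the displayed quantity, which by (B7) is at most $\Theta_q+K$. Hence $\Gamma_q\le K_0\Theta_q$, for a constant $K_0$ that does not depend on $\eta$. This proves (iv).

Set $\Xi_q=K_1(1+K_0)\Theta_q$. Then (i) follows from (B8).

Now shrink $\mathcal Q$ so that $K_0\max_i|\log\kappa_i|\le\gamma_0/2$. By (B6),
$$
\mathbb P(\mathcal A_q,\ \Theta_q\ge x)\le e^{-nH(q)}\,\mathbb E_{\mathbb Q_q}\big[e^{\gamma_0\Theta_q/2}\mathbf 1\{\Theta_q\ge x\}\big]\le n^Ke^{-nH(q)-\gamma_0x/2},
$$
which gives (ii).

Under $\mathbb Q_q$, the $N_i(a_i)$ are independent Poisson variables with means $\kappa_ia_i$ of order $n$. Stirling's formula gives $\mathbb Q_q(\Gamma_q\le k)\ge cn^{-k/2}$. For large $K_2$, Markov's inequality gives $\mathbb Q_q(\Xi_q>K_2\log n)\le n^{-k}$. The event $\{\Gamma_q\le k\}$ is contained in $\mathcal A_q$, and on it the density (B6) is at least $ce^{-nH(q)}$. This proves (iii). □

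### Conclusion of the Analysis

Take $\gamma$ from Lemma 3, and then a small $\eta$ as in Proposition 1(iii). Choose $\delta\le\eta/2$ so that, whenever $|y-J^d|\le2\delta$, the minimizers in (2) lie within $\eta$ of $\mathbf p$ and $I(y)\le c_\eta/2$.

*Theorem 1.* Fix such a $y$, and let $z=K_3\log n$ with $K_3>K_2$. Define
$$
\mathcal B=\{Y\le ny-z,\ Y'>ny+z\},\qquad\mathcal G=\{Y>ny-z,\ Y'\le ny+z\}.
$$
Then
$$
\mathbb P(Y\le ny-z)-\mathbb P(Y'\le ny+z)=\mathbb P(\mathcal B)-\mathbb P(\mathcal G). \tag{B14}
$$

On $\mathcal B\cap\mathcal A_q$, Lemma 3(i) forces $\Xi_q\ge z+n|J(q)-y|$. By Lemma 3(ii), Lemma 3(iv) and Proposition 1(iii),
$$
\mathbb P(\mathcal B)\le e^{-c_\eta n}+\sum_{q\text{ in the grid}}n^Ke^{-\gamma z}e^{-n(H(q)+\gamma|J(q)-y|)}\le\big(e^{-c_\eta n/2}+n^{K-\gamma K_3}\big)e^{-nI(y)}.
$$

If $q$ attains the minimum in (2), then $\mathcal G$ contains $\mathcal A_q\cap\{\Xi_q\le K_2\log n\}$. By Lemma 3(iii),
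$$
\mathbb P(\mathcal G)\ge n^{-K}e^{-nI(y)}.
$$
The constants $K$ in the last two displays do not depend on $K_3$. For large $K_3$ and $n$, the difference (B14) is therefore nonpositive. Setting $x=ny+z$ proves (5).

*Theorem 2.* Let $y\in[J^d-\delta,J^d]$. On $\{Y\le ny\}\cap\mathcal A_q$, we have $\Xi_q\ge n(J(q)-y)^+$. Proposition 1(ii) and (iii) give
$$
H(q)+\gamma(J(q)-y)^+\ge I(y).
$$
Summing Lemma 3(ii) over the grid, and adding $e^{-c_\eta n}$, proves the bound for $Y$.

For $Y'$, apply Lemma 3(i) and (iii) to a minimizer at the level $y'=y-K_2(\log n)/n$. This gives $\mathbb P(Y'\le ny)\ge n^{-K}e^{-nI(y')}$. By Proposition 1(iii), $nI(y')\le nI(y)+\gamma K_2\log n$.

For $y\ge J^d$, the same two arguments apply with $Y$ and $Y'$ exchanged, with $(y-J(q))^+$ in the first, and with $y'=y+K_2(\log n)/n$ in the second. □

## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $q^y$ be a minimizer in (2). By Proposition 1(i), $\epsilon=|q_1^y-p_1|/4$ is positive. Let $\eta\le T_1$ correspond to $\epsilon$ in the definition of an anchored sequence, and put $\eta'=\eta\min\{1,1/(4\Lambda)\}$.

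For $s\in(0,1/2]$, let $q=\mathbf p+(1-s)(q^y-\mathbf p)$. Then
$$
H(q)\le(1-s)I(y),\qquad J(q)\le y+Ks,\qquad|q_1-p_1|\ge2\epsilon .
$$
The event $\{N_1(\Lambda\eta'n)>\eta n\}$ has exponentially small $\mathbb Q_q$-probability. Outside it, the price stays within $\epsilon$ of $p_1$ until time $\eta'n$, so $G'\ge\epsilon^2\eta'n$. By Lemma 3(i) and (iii), with probability at least $n^{-K}e^{-n(1-s)I(y)}$,
$$
Y'\le n\big(y+Ks-c\epsilon^2\eta'\big)+K_2\log n .
$$
For small fixed $s$ and large $n$, the right side is at most $ny$. Since $I(y)>0$, the strict inequality follows.

The open-loop plan is clearly anchored. The re-solving rule prescribes $p_1$ at the origin, by (M), and is continuous in $(t,S,R)/n$ there. Since $R\le\bar pS$, it is anchored.

For the last claim, let $J^*(x,t)$ be the optimal expected revenue with $x$ units and time $t$ remaining. We use three facts from Gallego and van Ryzin (1994; the optimality equation, and Theorems 1–3 with their proofs):

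- $J^*$ is concave in $x$.
- The optimal sales rate maximizes $r(\nu)-\nu[J^*(x,t)-J^*(x-1,t)]$.
- For $(x,t)/n$ near $(C,T)$, we have $J^*(x,t)=t\,r(x/t)+O(\sqrt n)$.

By concavity, the marginal value lies between the slopes of the chords of length $\lfloor n^{3/4}\rfloor$ on either side of $x$. It therefore equals $r'(x/t)+o(1)$, uniformly. By Assumption 1, the optimal rate is $x/t+o(1)$, so the policy is anchored. □

**Proof of Theorem 4.** Under $\lambda$, the plan has prices $(0.6,0.8)$, sales rates $(0.4,0.2)$, value $0.56$ and $\mu_1=2$.

Choose a smooth function $\tilde r$ on an interval $[0,\tilde\Lambda]$, with $\tilde r''<0$, such that
$$
\tilde r(0)=\tilde r(\tilde\Lambda)=0,\quad\tilde r'(0)=1,\quad\tilde r(0.1)=0.09,\quad\tilde r(0.6)=0.24,\quad\tilde r'(0.6)=0.1 .
$$
This is possible because the prescribed tangent and chord slopes $1,\ 0.9,\ 0.3,\ 0.1$ strictly decrease. The function $\tilde r(x)/x=\int_0^1\tilde r'(sx)\,ds$ falls smoothly from 1 to 0 with negative derivative. Its inverse $\tilde\lambda$ satisfies Assumption 1.

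Under $\tilde\lambda$, the prices $(\tilde p_1,\tilde p_2)=(0.4,0.9)$ give sales rates $(0.6,0.1)$ and meet both milestones exactly. They are elastic, and they are optimal by (1) and concavity. The value is $0.42$, and the shadow price is $\tilde r'(0.1)/0.1-1<8$. Thus Assumptions 2 and 3 hold.

The curves $\lambda$ and $\tilde\lambda$ agree at $\tilde p_1$ and $\tilde p_2$, and $\tilde\lambda/\lambda$ is bounded on $[0,1)$. Since $h(a,b)\le(a-b)^2/b$,
$$
h\big(\tilde\lambda(p),\lambda(p)\big)\le K(p-\tilde p_i)^2\qquad\text{for all }p\in[0,1]\text{ and }i=1,2, \tag{C1}
$$
where $h(0,0)=0$.

Let $\tilde{\mathbb P}$ and $\mathbb P$ be the laws of the history under the two curves. Apply (B10) to $\tilde\lambda$ with $q=(\tilde p_1,\tilde p_2)$. Then $\kappa_i=1$, and $\bar M_i$ and $F_i$ have mean zero. The terms in $e_i$, net of penalties, are nonpositive. Hence
$$
\tilde{\mathbb E}Y'\le0.42n-c\,\tilde{\mathbb E}G',
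$$
and the hypothesis gives $\tilde{\mathbb E}G'=o(n)$.

It follows that $\tilde{\mathbb E}R(nT)\le0.42n+K(n\tilde{\mathbb E}G')^{1/2}=0.42n+o(n)$. By Markov's inequality, the event $\mathcal D=\{R(nT)\le0.5n\}$ has $\tilde{\mathbb P}(\mathcal D)\ge0.15$ for large $n$.

The likelihood formula for point processes (Brémaud 1981, Chapter VI) and (C1) give
$$
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\tilde{\mathbb E}\int_0^{nT}h\big(\tilde\lambda(p(t)),\lambda(p(t))\big)\,dt=o(n).
$$
By the data-processing inequality,
$$
\tilde{\mathbb P}(\mathcal D)\log\frac1{\mathbb P(\mathcal D)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2 .
$$
Thus $\mathbb P(\mathcal D)\ge e^{-o(n)}$. Since $Y'\le R(nT)$, the first claim follows.

Finally, suppose that a sequence of policies has property (5) under both curves. Under each curve, compare it with a tracking policy tuned for that curve, and apply Theorem 2. Under $\tilde\lambda$, its payoff exceeds $(0.42-\epsilon)n$ with probability tending to one for each $\epsilon>0$. Since payoffs are at least $-Kn$, its mean is at least $0.42n-o(n)$. Under $\lambda$, its payoff is at most $0.5n$ with exponentially small probability. This contradicts the first claim. □
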